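\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\V}{\mathcal{V}}

\title[A short proof of a quantitative CLT]{A short proof of the quantitative central limit theorem for an integrated periodogram via a commutator estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Wasserstein central limit theorem of Ben Hariz, Bui and Esstafa for integrated periodograms of stationary Gaussian sequences with possibly long memory. The statistic is coupled with an integrated periodogram of white noise. Both the coupling error and the variance error are controlled by commutators with the Fourier projection, whose Hilbert-Schmidt norms are elementary double integrals. When the singularity exponents of the spectral density and the weight have a negative sum, the rate originally stated is false, and we show that the exact rate is $n^{-1/2}$.
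\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ observations of a real stationary Gaussian sequence $(X_t)_{t\in\mathbb Z}$ with mean zero and spectral density $f$. Given a real even weight $g$, the periodogram and its centered integral against $g$ are
\begin{equation}\label{eq:F}
I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{\ii t\lambda}\Big|^2,
\qquad
F_n=\sqrt n\int_{-\pi}^{\pi}g(\lambda)\big(I_n(\lambda)-\E[I_n(\lambda)]\big)\dd\lambda .
\end{equation}
The variable $F_n$ is a centered quadratic form with a Toeplitz matrix. Sample autocovariances and Whittle scores are examples.

Suppose that $f$ and $g$ behave like $|\lambda|^{-\alpha}$ and $|\lambda|^{-\beta}$ at the origin, and put $d=\alpha+\beta$. Fox and Taqqu \cite{FT} proved that $F_n$ is asymptotically normal when $d<\frac12$. See \cite{GSz,Avram,GiS,SG} for other sufficient conditions and \cite{GS} for the critical case $d=\frac12$. The usual route goes through the cumulants of $F_n$, which are traces of products of Toeplitz matrices; see the survey \cite{GST}, and \cite{Tak22} for error bounds. Ben Hariz, Bui and Esstafa \cite{BBE} recently gave a rate in Wasserstein distance. They apply the fourth moment theorem, expand the variance into three terms, and bound the fourth cumulant by means of a trace inequality, a weighted Schur test and several Dirichlet kernel estimates.

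Our contribution is a simpler proof of their theorem. We compare $F_n$ with the integrated periodogram of white noise with weight $fg$. This comparison is the classical Bartlett approximation \cite{Hannan,BGK,GK}. What shortens the proof is that we make it at the level of square roots. If $P$ is the projection onto the span of $e^{\ii\lambda},\dots,e^{\ii n\lambda}$, the two quadratic forms are signed squares of the operators
\[
\sqrt{|g|}\,P\sqrt f\qquad\text{and}\qquad\sqrt{|g|}\sqrt f\,P .
\]
These differ by a weighted commutator, whose kernel is explicit and can be estimated in a few lines. The same estimate controls the variance. Neither the variance nor the fourth cumulant of $F_n$ itself has to be computed.

\section{Model setting and main result}\label{sec:setup}

We keep the normalization of \cite{BBE}. The functions $f\ge0$ and $g$ are real, even and integrable on $(-\pi,\pi)$, and
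\[
r(k):=\E[X_0X_k]=\int_{-\pi}^{\pi}e^{\ii k\lambda}f(\lambda)\dd\lambda,
\qquad
\sigma_0^2:=4\pi\int_{-\pi}^{\pi}f(\lambda)^2g(\lambda)^2\dd\lambda .
\]
Let $N\sim\mathcal N(0,1)$ and $Z=\sigma_0N$. The distance $d_W(F,G)$ is the supremum of $|\E[\ell(F)]-\E[\ell(G)]|$ over $1$-Lipschitz functions $\ell$.

Functions that are slowly varying at $0$ are understood to be bounded outside every neighborhood of $0$. This convention is used in \cite[proof of Lemma~5.6]{BBE}, and without it $\sigma_0$ could be infinite. It holds automatically under \eqref{ass:lip} below.

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{ass:LM}
f(\lambda)=|\lambda|^{-\alpha}L_f(\lambda),\quad
g(\lambda)=|\lambda|^{-\beta}L_g(\lambda),\quad
-1<\alpha,\beta<1,\quad d:=\alpha+\beta<\tfrac12,
\end{equation}
with $L_f,L_g$ slowly varying at $0$. Then $d_W(F_n,Z)\to0$ as $n\to\infty$.

Suppose in addition that, whenever $|\lambda-\omega|<|\lambda|/2$,
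\begin{equation}\label{ass:lip}
|f(\omega)-f(\lambda)|\le Cf(\lambda)\frac{|\lambda-\omega|}{|\lambda|},
\qquad
|g(\omega)-g(\lambda)|\le Cg(\lambda)\frac{|\lambda-\omega|}{|\lambda|}.
\end{equation}
Then, for all $\eta>0$ and $n\ge1$,
\begin{equation}\label{eq:rate}
d_W(F_n,Z)\le
\begin{cases}
C_\eta\,n^{d-\frac12+\eta}&\text{if }d\ge0,\\
C\,n^{-\frac12}&\text{if }d<0.
\end{cases}
\end{equation}
\end{theorem}

This is \cite[Theorem~2.1]{BBE} with one necessary correction. There, the bound $C_\eta n^{d-1/2+\eta}$ is asserted for $d<0$ as well. Section~\ref{sec:lower} shows that it fails for every admissible pair $(f,g)$ as soon as $d+\eta<0$. In all remaining cases it follows from \eqref{eq:rate}. We do not claim that \eqref{eq:rate} is optimal for $d\ge0$.

In method, the closest earlier work is that of Bhansali, Giraitis and Kokoszka \cite{BGK}. They prove sharp bounds for the Bartlett approximation of integrated periodograms of linear processes, under conditions on the moving-average coefficients. Giraitis and Koul \cite{GK} treat sums over Fourier frequencies, using covariance estimates for discrete Fourier transforms. They also factor the transfer function into a smooth singular part and a bounded part, as we do in Proposition~\ref{prop:coupling}. Approximation in $L^2$ by a simpler statistic is also the method of Giraitis and Surgailis \cite{GiS}. Measuring the failure of $P$ to commute with a symbol in Hilbert-Schmidt norm is standard in the theory of Szeg\H o limit theorems; see Widom \cite{Widom}.

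Our Lemma~\ref{lem:comm} is a counterpart of \cite[Lemma~5.6]{BBE}. Working with squared increments of $\sqrt f$ has two advantages. First, under \eqref{ass:lip} they cancel the diagonal singularity of the bound on the Fej\'er kernel. Second, $\sqrt f$ is always square integrable, whereas the upper bound in \cite[Lemma~5.7]{BBE} involves $f^2$ and is infinite for $\alpha>\frac12$. We use no result from the papers just discussed. Apart from basic analysis, we rely only on Stein's inequality for $d_W$, recalled in Lemma~\ref{lem:stein}.

\section{Application: the exact rate for negative \texorpdfstring{$d$}{d}}\label{sec:lower}

The convergence in Theorem~\ref{thm:main} implies the following lower bound, which justifies the correction above. It plays no part in the proof of the theorem.

\begin{proposition}\label{prop:lower}
Under \eqref{ass:LM} and \eqref{ass:lip}, there is $c>0$ such that $d_W(F_n,Z)\ge cn^{-1/2}$ for all large $n$. In particular, $d_W(F_n,Z)$ has exact order $n^{-1/2}$ when $d<0$.
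\end{proposition}

\begin{proof}
Condition \eqref{ass:lip} forces $g\ge0$. By diagonalization, $F_n$ has the law of $\sum_{j=1}^nc_j(\xi_j^2-1)$, where the $\xi_j$ are independent standard normal variables and the $c_j\ge0$ depend on $n$. Hence $\E[e^{\ii tF_n}]=\rho_n(t)e^{-\ii\theta_n(t)}$, with
\[
\rho_n(t)=\prod_{j=1}^n(1+4t^2c_j^2)^{-1/4},
\qquad
\theta_n(t)=\sum_{j=1}^n\int_0^{tc_j}\frac{4x^2}{1+4x^2}\dd x .
\]
By Theorem~\ref{thm:main}, $\rho_n(t)\to e^{-t^2\sigma_0^2/2}$, and $\sigma_0>0$. Put $q_n=\sum_jc_j^2$. Since $1+4q_n\le\rho_n(1)^{-4}\le e^{4q_n}$, the sequence $(q_n)$ is bounded and $\liminf q_n>0$. Fix $t>0$ with $t^2q_n\le1$ for all $n$. Then $tc_j\le1$, and using H\"older's inequality in the first step,
\[
\frac4{15}\,t^3q_n^{3/2}n^{-1/2}\le\frac4{15}\sum_j(tc_j)^3\le\theta_n(t)\le\frac43\sum_j(tc_j)^3\le\frac43<\frac\pi2 .
\]
As $\E[\sin(tZ)]=0$, we conclude that $t\,d_W(F_n,Z)\ge\rho_n(t)\sin\theta_n(t)\ge\frac2\pi\rho_n(t)\theta_n(t)$, which gives the claim.
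\end{proof}

For example, $f=1$ and $g(\lambda)=|\lambda|^{1/2}$ satisfy both assumptions with $d=-\frac12$, and the distance has order $n^{-1/2}$ rather than $O(n^{-1+\eta})$.

\section{Proof of the main result}\label{sec:proof}

\subsection*{Proof strategy}
We construct a white-noise statistic $G_n$ on the same probability space as $F_n$. We then compare its variance with $\sigma_0^2$ and bound $F_n-G_n$ in $L^2$. The three lemmas needed are proved in Section~\ref{sec:tech}. Constants $C$ never depend on $n$.

Fix $\gamma\in[0,\frac12)$ with $\gamma>d$, and choose $a\in(\alpha,1)$ and $b\in(\beta,1)$ with $a+b<\gamma$. A slowly varying function is $O(|x|^{-\varepsilon})$ at $0$ for each $\varepsilon>0$ \cite[Proposition~1.3.6]{BGT}. Therefore
\begin{equation}\label{eq:power}
f(x)\le C|x|^{-a},\qquad |g(x)|\le C|x|^{-b},\qquad 0<|x|<\pi .
\end{equation}
This is the only consequence of \eqref{ass:LM} that we use. It shows that $h:=fg$ is square integrable.

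Call an even function $u$ \emph{regular} if
\begin{equation}\label{eq:reg}
|u(x)-u(y)|\le C|u(x)|\,\frac{x-y}{x}\qquad\text{for }0<x/2<y<x<\pi .
\end{equation}
Powers of $|x|$ are regular, and so are products of regular functions. The square root of a regular $u\ge0$ is regular, because $|\sqrt{u(x)}-\sqrt{u(y)}|\sqrt{u(x)}\le|u(x)-u(y)|$ and because $u(x)=0$ forces $u(y)=0$ in \eqref{eq:reg}. Thus $\sqrt f$ and $h$ are regular under \eqref{ass:lip}.

We work in $L^2=L^2(m)$, where $\dd m=\dd x/2\pi$ on $(-\pi,\pi)$. Functions are extended periodically and identified with multiplication operators. Let $e_t(x)=e^{\ii tx}$ and $D_n=e_1+\dots+e_n$, so that $\int|D_n|^2\dd m=n$. Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_n$. For real $u,v\in L^2$, we write $vPu$ for the finite-rank operator
\[
\psi\longmapsto\sum_{t=1}^n\langle\psi,ue_t\rangle\,ve_t ,
\]
whose kernel is $v(x)D_n(x-y)u(y)$. If also $uv\in L^2$, the weighted commutator $v[P,u]:=vPu-uvP$ satisfies
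\begin{equation}\label{eq:comm}
\norm{v[P,u]}_{\HS}^2=\iint v(x)^2\,|u(x)-u(y)|^2\,|D_n(x-y)|^2\dd m(x)\dd m(y).
\end{equation}

Now let $S$ be multiplication by $\operatorname{sgn}g$, and set
\[
A=\sqrt{|h|}\,P,\qquad B=\sqrt{|g|}\,P\sqrt f,\qquad T=A^*SA=PhP,\qquad K=B^*SB .
\]
Since $|h(x)|\le C|x|^{-\gamma}$, Lemma~\ref{lem:op} gives
\begin{equation}\label{eq:op}
\norm T_{\op}\le\norm A_{\op}^2\le Cn^\gamma .
\end{equation}

\begin{proposition}[White-noise coupling]\label{prop:rep}
One can realize $F_n$ together with a variable
\[
G_n=\frac{2\pi}{\sqrt n}\sum_j\tau_j(\xi_j^2-1)
\qquad\text{such that}\qquad
\E[(F_n-G_n)^2]=\frac{8\pi^2}n\norm{K-T}_{\HS}^2 .
\]
Here the $\tau_j$ are the nonzero eigenvalues of $T$, and the $\xi_j$ are independent standard normal variables.
\end{proposition}

\begin{proof}
Let $\V$ be the real span of the functions $e_t$ and $\sqrt f\,e_t$, $1\le t\le n$. Every $\psi\in\V$ satisfies $\psi(-x)=\overline{\psi(x)}$, so the inner product is real on $\V$. Let $\xi$ be a standard Gaussian vector in this Euclidean space. The variables $\sqrt{2\pi}\,\langle\xi,\sqrt f\,e_t\rangle$ have covariance function $r$, and we take them as $X_1,\dots,X_n$. Then $|B\xi|^2=n|g|I_n$, and so
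\[
F_n=Q(K),\qquad\text{where}\quad
Q(M):=\frac{2\pi}{\sqrt n}\big(\langle M\xi,\xi\rangle-\E\langle M\xi,\xi\rangle\big).
\]
Define $G_n=Q(T)$. The operators $K$ and $T$ are self-adjoint and vanish on $\V^\perp$. They map $\V$ into itself, since $g$ and $h$ have real Fourier coefficients. Any operator $M$ with these properties is diagonal in an orthonormal basis of $\V$, say with eigenvalues $\mu_j$. In that basis $Q(M)=2\pi n^{-1/2}\sum_j\mu_j(\xi_j^2-1)$, whence $\E[Q(M)^2]=8\pi^2n^{-1}\norm M_{\HS}^2$. Apply this to $M=T$ and to $M=K-T$.
\end{proof}

\subsection{Variance control}

\begin{proposition}\label{prop:var}
The standard deviation $\sigma_n$ of $G_n$ tends to $\sigma_0$. If $h$ is regular, then $|\sigma_n-\sigma_0|\le Cn^{\gamma-1/2}$.
\end{proposition}

\begin{proof}
Using \eqref{eq:comm} with the square expanded, we have
\[
\norm T_{\HS}^2=\sum_{s,t=1}^n|\langle he_s,e_t\rangle|^2
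=\iint h(x)h(y)|D_n(x-y)|^2\dd m(x)\dd m(y)
=n\norm h_2^2-\tfrac12\norm{[P,h]}_{\HS}^2 .
\]
Since $\sigma_n^2=8\pi^2n^{-1}\norm T_{\HS}^2$ and $\sigma_0^2=8\pi^2\norm h_2^2$, it follows that
\[
|\sigma_0-\sigma_n|^2\le|\sigma_0^2-\sigma_n^2|=\frac{4\pi^2}n\norm{[P,h]}_{\HS}^2 .
\]
Both claims now follow from Lemma~\ref{lem:comm} with $u=h$ and $v=1$. In part (ii), the triple $(a,b,\gamma)$ is replaced by $(2a+2b,0,2\gamma)$.
\end{proof}

\subsection{Coupling error}

\begin{proposition}\label{prop:coupling}
We have $\norm{K-T}_{\HS}=o(\sqrt n)$. If $\sqrt f$ is regular, then $\norm{K-T}_{\HS}\le Cn^\gamma$.
\end{proposition}

\begin{proof}
Suppose first that $\sqrt f$ is regular. By Lemma~\ref{lem:comm}(ii), the operator $R:=B-A=\sqrt{|g|}\,[P,\sqrt f\,]$ satisfies $\norm R_{\HS}^2\le Cn^\gamma$. From $K-T=A^*SR+R^*SA+R^*SR$ and \eqref{eq:op} we get
\[
\norm{K-T}_{\HS}\le2\norm A_{\op}\norm R_{\HS}+\norm R_{\HS}^2\le Cn^\gamma .
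\]

In general, write $f=\phi^2f_0$ with $f_0(x)=|x|^{-a}$ and $\phi\ge0$. By \eqref{eq:power}, $\phi$ is bounded. Let $h_0,K_0,T_0$ be the objects associated with the pair $(f_0,g)$. This pair satisfies \eqref{eq:power} and $\sqrt{f_0}$ is regular, so $h_0\in L^2$ and $\norm{K_0-T_0}_{\HS}\le Cn^\gamma$. Put $Y=h_0[P,\phi]$. Then
\[
K=\phi K_0\phi,\qquad
Y^*P\phi=\phi T_0\phi-P\phi h_0P\phi,\qquad
P\phi Y=P\phi h_0P\phi-T .
\]
Hence $K-T=\phi(K_0-T_0)\phi+Y^*P\phi+P\phi Y$, and
\[
\norm{K-T}_{\HS}\le C\norm\phi_\infty^2\,n^\gamma+2\norm\phi_\infty\norm Y_{\HS}.
\]
This is $o(\sqrt n)$, by Lemma~\ref{lem:comm}(i) and because $\gamma<\frac12$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The triangle inequality, Proposition~\ref{prop:rep} and Lemma~\ref{lem:stein} give
\begin{align*}
d_W(F_n,Z)&\le\E|F_n-G_n|+d_W(G_n,\sigma_nN)+|\sigma_n-\sigma_0|\\
&\le\frac{2\sqrt2\,\pi}{\sqrt n}\norm{K-T}_{\HS}+\frac{4\pi}{\sqrt n}\norm T_{\op}+|\sigma_n-\sigma_0| .
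\end{align*}
By Proposition~\ref{prop:coupling}, \eqref{eq:op} and Proposition~\ref{prop:var}, the three terms tend to $0$, and under \eqref{ass:lip} each is at most $Cn^{\gamma-1/2}$. To obtain \eqref{eq:rate}, take $\gamma\in(d,\frac12)$ with $\gamma\le d+\eta$ if $d\ge0$, and take $\gamma=0$ if $d<0$.
\end{proof}

\section{Technical lemmas}\label{sec:tech}

The first two lemmas are standard. Lemma~\ref{lem:stein} is a finite-dimensional case of the Malliavin-Stein bound \cite{NP09}, and more general forms of Lemma~\ref{lem:op} can be found in \cite{Tak26}.

\begin{lemma}[Chi-square sums]\label{lem:stein}
Let $G=\sum_jc_j(\xi_j^2-1)$ be a finite sum, with real $c_j$ and independent standard normal $\xi_j$, and let $\sigma^2=2\sum_jc_j^2$. Then $d_W(G,\sigma N)\le2\max_j|c_j|$.
\end{lemma}

\begin{proof}
The case $\sigma=0$ is trivial, so by scaling let $\sigma=1$. Stein's inequality \cite[Section~3.5]{NP12} states that $d_W(G,N)\le\sup_\varphi|\E[G\varphi(G)-\varphi'(G)]|$, where $\varphi$ ranges over $C^1$ functions with $|\varphi'|\le1$. Gaussian integration by parts gives $\E[(\xi_j^2-1)\varphi(G)]=2c_j\E[\xi_j^2\varphi'(G)]$. Therefore
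\[
\big|\E[G\varphi(G)-\varphi'(G)]\big|
=\Big|\E\Big[\varphi'(G)\sum_j2c_j^2(\xi_j^2-1)\Big]\Big|
\le\Big(8\sum_jc_j^4\Big)^{1/2}\le2\max_j|c_j| .\qedhere
\]
\end{proof}

\begin{lemma}[Operator norm]\label{lem:op}
If $|w(x)|^2\le C|x|^{-\gamma}$ with $0\le\gamma<1$, then $\norm{wP}_{\op}^2\le Cn^\gamma$.
\end{lemma}

\begin{proof}
If $\norm\psi_2=1$, then $\norm{P\psi}_2\le1$, and $|P\psi|^2\le n$ by the Cauchy-Schwarz inequality. Hence
\[
\norm{wP\psi}_2^2\le Cn\int_{|x|\le1/n}|x|^{-\gamma}\dd m+Cn^\gamma\int_{|x|>1/n}|P\psi|^2\dd m\le Cn^\gamma .\qedhere
\]
\end{proof}

\begin{lemma}[Commutator estimate]\label{lem:comm}
Let $u,v\in L^2$ be real and even.
\begin{enumerate}
\item[(i)] If $u$ or $v$ is bounded, then $\norm{v[P,u]}_{\HS}^2=o(n)$.
\item[(ii)] Let $a,b<1$, $0\le\gamma\le1$ and $a+b<\gamma$. If $u$ is regular, $u(x)^2\le C|x|^{-a}$ and $v(x)^2\le C|x|^{-b}$, then $\norm{v[P,u]}_{\HS}^2\le Cn^\gamma$.
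\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:comm}, $n^{-1}\norm{v[P,u]}_{\HS}^2$ is the integral of the bounded function
\[
\Omega(z)=\int v(x)^2|u(x)-u(x-z)|^2\dd m(x)
\]
against the Fej\'er kernel $|D_n(z)|^2/n$. So it suffices to show that $\Omega(z)\to0$ as $z\to0$. For bounded $v$, this is the continuity of translations in $L^2$. For bounded $u$, let $z\to0$ and then $k\to\infty$ in
\[
\Omega(z)\le k^2\norm{u-u(\cdot-z)}_2^2+4\norm u_\infty^2\int_{|v|>k}v^2\dd m .
\]

(ii) Let $x,y\in(0,\pi)$ be distinct and put $z=\max(x,y)$. Both $x-y$ and $x+y$ lie at distance at least $|x-y|$ from $2\pi\mathbb Z$. Since $|D_n(t)|\le\min(n,1/|\sin(t/2)|)$, we get
\[
|D_n(x\pm y)|^2\le Cn^\gamma|x-y|^{\gamma-2}.
\]
Moreover,
\[
|u(x)-u(y)|^2\le C(x^{-a}+y^{-a})\,\frac{|x-y|^2}{z^2},
\]
by \eqref{eq:reg} if $|x-y|<z/2$ and by the triangle inequality otherwise. Use evenness to reduce \eqref{eq:comm} to $(0,\pi)^2$ and insert these two bounds. As $|x-y|^\gamma\le z^\gamma$, we obtain
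\[
\norm{v[P,u]}_{\HS}^2
\le Cn^\gamma\int_0^\pi\!\!\int_0^\pi x^{-b}(x^{-a}+y^{-a})\,z^{\gamma-2}\dd x\dd y
\le Cn^\gamma\int_0^\pi z^{\gamma-a-b-1}\dd z .
\]
In the last step we integrated the smaller of $x,y$ over $(0,z)$, using that $a$, $b$ and $a+b$ are less than $1$. The remaining integral is finite because $\gamma>a+b$.
\end{proof}

\end{document}
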